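\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\bm{A}}
\newcommand{\OMP}{\mathrm{OMP}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp recovery conditions with inaccurate prior support\\ for matrices on which orthogonal matching pursuit succeeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\A$ be any matrix for which standard orthogonal matching pursuit (OMP) recovers all $k$-sparse signals in $k$ iterations. We ask when recovery survives if OMP is started from a prior support with $g<k$ true and $b$ wrong indices. We prove that it always survives when $b\le g$, with no condition on the restricted isometry constant, and that it can fail for every $b>g$. In the latter case it survives if $\delta=\delta_{k+b+1}$ satisfies
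\[
(k-g+1)\delta^2\le 1+(1-\delta)^2\,\frac{g^2(g+b)}{b^2}.
\]
For such matrices this improves the bound $\delta<1/\sqrt{k-g+1}$ of Ge and Chen. The new bound is sharp for every $b>g$ once $k$ is large, and for every $b>2g$ whenever it is below $1/2$. If the prior is used softly, by dividing the correlations on it by $w\in(0,1)$, then the algorithm stays within the true and prior supports for all such matrices if and only if $b\le(1-w)g$. Under bounded noise, priors that meet this requirement need no larger stopping threshold than standard OMP. We also find all implications between the uniform recovery properties for different triples $(k,g,b)$.
\end{abstract}

\section{Introduction}

Compressive sensing seeks to reconstruct a sparse vector $\bm x\in\R^n$ from measurements
\begin{equation}\label{model}
\bm y=\A\bm x+\bm v,
\end{equation}
where $\A\in\R^{m\times n}$ is known and $\bm v$ is noise. Recovery conditions are often stated through the following quantity.

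\begin{defi}
The restricted isometry constant (RIC) $\delta_k$ of $\A$ is the least $\delta\ge0$ such that $(1-\delta)\|\bm x\|_2^2\le\|\A\bm x\|_2^2\le(1+\delta)\|\bm x\|_2^2$ whenever $\bm x$ has at most $k$ nonzero entries.
\end{defi}

In many applications the decoder has an estimate $T_0$ of the support $T$ of $\bm x$. We write $|T|=k$, $|T\cap T_0|=g<k$ and $|T_0\setminus T|=b$. For weighted $\ell_1$ minimization it is well known that such a prior does no harm when at least half of it is correct. See Friedlander et al.\ \cite{FMSY} for RIC conditions and Mansour and Saab \cite{MS} for null space conditions.

The greedy counterpart is $\OMP_{T_0}$, which is OMP initialized with $T_0$. Tropp \cite{T} characterized the success of standard OMP on a given support, and Soussen et al.\ \cite{SGIH} extended this to a partially known support. Herzet et al.\ \cite{HSIG} proved the sharp coherence condition $\mu<1/(2k-g+b-1)$ for $\OMP_{T_0}$. Ge and Chen \cite{GC} proved the RIC condition
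\begin{equation}\label{gc}
\delta_{k+b+1}<\frac1{\sqrt{k-g+1}},
\end{equation}
which is sharp over the class of all matrices. They then compared it with Mo's condition $\delta_{k+1}<1/\sqrt{k+1}$ for standard OMP \cite{M}. They showed that Mo's condition implies \eqref{gc} for certain priors that contain at least $8/9$ of the support \cite[Theorem 5.1]{GC}.

These results compare sufficient conditions. They do not say what a prior does to a given matrix on which OMP works, or how far \eqref{gc} can be relaxed for such a matrix. We study both questions. Suppose that standard OMP recovers all $k$-sparse signals for $\A$, and assume nothing about the norms of the columns.

If $b\le g$, then $\OMP_{T_0}$ succeeds, and \eqref{gc} can be dropped. Thus every uniform $k$-step guarantee for OMP holds unchanged with any prior that is at least half correct. If $b>g$, there is such a matrix for which $\OMP_{T_0}$ never selects a missing index, however long it runs. In this range \eqref{gc} can be replaced by $\delta_{k+b+1}\le\delta_*$, where $\delta_*$ is the root in $(0,1)$ of
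\begin{equation}\label{star}
(k-g+1)\delta^2=1+(1-\delta)^2\,\frac{g^2(g+b)}{b^2}.
\end{equation}
We show that $\delta_*$ cannot be increased if $b>2g$ and $\delta_*<1/2$, or if $b>g$ and $k$ is large. For example, when $(k,g,b)=(200,100,300)$, the bound \eqref{gc} is about $0.10$ and the exact threshold is about $0.41$.

One might expect that trusting the prior less would make its errors less harmful. For weighted OMP, in the spirit of \cite{DGV}, the opposite holds in the worst case. With weight $w\in[0,1)$ on $T_0$, the accuracy needed to succeed for all these matrices is exactly
\[
\frac{g}{g+b}\ge\frac1{2-w}.
\]
The algorithm of \cite{GC} is the case $w=0$, so it tolerates the most errors.

Section \ref{s2} contains notation and three lemmas. Section \ref{s3} proves the noiseless results, and Section \ref{s4} treats bounded noise. Section \ref{s5} compares priors of different sizes.

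\section{Notations and preliminaries}\label{s2}

The columns of $\A$ are $\bm a_1,\dots,\bm a_n$. For an index set $Q$, we write $\A_Q$ for the column submatrix and $\A_Q^\dagger$ for its pseudo-inverse. We put $\bm P_Q=\A_Q\A_Q^\dagger$ and $\bm P_Q^\perp=\bm I-\bm P_Q$. The all-ones vector and matrix are $\bm1$ and $\bm J$. Throughout,
\[
S=T\setminus T_0,\qquad s=|S|=k-g\ge1,\qquad p=|T_0|=g+b,\qquad n>k+b .
\]

A weight vector $\bm w$ for $T_0$ has $0\le w_i<1$ on $T_0$ and $w_i=1$ elsewhere. Table 1 gives the algorithm $\OMP_{\bm w}$. It is $\OMP_{T_0}$ when $\bm w$ vanishes on $T_0$, and standard OMP when $T_0=\emptyset$.

\begin{center}
Table 1: The $\OMP_{\bm w}$ algorithm\\[3pt]
\begin{tabular}{ll}
\hline
\textbf{Input} & $\bm y$, $\A$, weights $\bm w$, threshold $\tau\ge0$.\\
\textbf{Initialize} & $\Lambda=\{i:w_i=0\}$.\\
\textbf{Repeat} & Put $\bm r=\bm P_\Lambda^\perp\bm y$ and $\bm c=\A^\top\bm r$. Give each $i\notin\Lambda$ the score $|c_i|/w_i$.\\
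& Stop if no score exceeds $\tau$. Otherwise add to $\Lambda$ an index of largest score.\\
\textbf{Output} & $\hat{\bm x}_\Lambda=\A_\Lambda^\dagger\bm y$ and $\hat{\bm x}_{\Lambda^c}=\bm0$.\\
\hline
\end{tabular}
\end{center}

\begin{defi}
$\OMP_{\bm w}$ \emph{succeeds on} $T$ if $\A_{T\cup T_0}$ has full column rank and the following holds. For every $\bm x$ supported in $T$, the algorithm with $\bm y=\A\bm x$ and $\tau=0$ selects only indices of $T\cup T_0$, however ties are broken. The matrix $\A$ has \emph{property} $\cR(\ell)$ if $n>\ell$ and standard OMP succeeds on every set of size $\ell$.
\end{defi}

A successful run returns $\bm x$. For $\OMP_{T_0}$ it takes at most $k-g$ iterations. Our first lemma is the exact recovery condition of \cite{T,SGIH}; see also \cite[Theorem 1]{HSIG}.

\begin{lem}\label{erc}
Let $U=T\cup T_0$, and let $\A_U$ have full column rank. Then $\OMP_{T_0}$ succeeds on $T$ if and only if $\|(\A_U^\dagger\bm a_j)_S\|_1<1$ for all $j\notin U$.
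\end{lem}

\begin{proof}
While $\Lambda\subseteq U$, the residual lies in the range of $\A_U$ and is orthogonal to $\A_{T_0}$. Hence $c_j=\langle(\A_U^\dagger\bm a_j)_S,\bm c_S\rangle$, which proves sufficiency. Conversely, given $j\notin U$, let $\bm\sigma\in\{\pm1\}^S$ be a sign vector of $(\A_U^\dagger\bm a_j)_S$. There is $\bm d=\A_U\bm z$ with
\begin{equation}\label{dual}
\A_S^\top\bm d=\bm\sigma,\qquad\A_{T_0}^\top\bm d=\bm0,\qquad\langle\bm d,\bm a_j\rangle=\|(\A_U^\dagger\bm a_j)_S\|_1 .
\end{equation}
It is the initial residual of the signal $\bm z_S$. If the last quantity is at least $1$, the first selection may lie outside $U$.
\end{proof}

Property $\cR(\ell)$ implies success on smaller sets as well, since such a set can be enlarged while avoiding the first wrong selection. So it gives
\[
\rho_\ell:=\max\{\|\A_Q^\dagger\bm a_j\|_1:\ |Q|\le\ell,\ j\notin Q\}<1 .
\]
The next lemma controls sets with more than $\ell$ elements. It separates the largest entries of a vector from the rest, as null space arguments do.

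\begin{lem}\label{exchange}
Let $\A$ have property $\cR(\ell)$, and let $U$ be an index set with $D:=\ell-\rho_\ell\max\{|U|-\ell,0\}>0$. For every $\bm h\in\R^U$ there is $Q\subseteq U$ with $|Q|\le\ell$ such that
\[
\sum_{i\in U}\kappa_i|h_i|\le\max\Big\{1,\frac{\|\bm\kappa\|_1}{D}\Big\}\,\|\A_Q^\dagger\A_U\bm h\|_1\qquad\text{for all }\bm\kappa\in[0,1]^U .
\]
In particular, $\A_U$ has full column rank.
\end{lem}

\begin{proof}
If $|U|\le\ell$, take $Q=U$. Otherwise let $Q$ index the $\ell$ largest $|h_i|$. Let $\lambda$ be the smallest of these, and put $E=\sum_{i\in Q}(|h_i|-\lambda)$. Since $\A_Q^\dagger\A_U\bm h=\bm h_Q+\sum_{i\in U\setminus Q}h_i\A_Q^\dagger\bm a_i$, we have
\[
\|\A_Q^\dagger\A_U\bm h\|_1\ge E+\ell\lambda-\rho_\ell(|U|-\ell)\lambda=E+D\lambda .
\]
On the other hand, $\sum_i\kappa_i|h_i|\le E+\|\bm\kappa\|_1\lambda$.
\end{proof}

The last lemma is the main tool for \eqref{star}. Its proof uses volume sampling \cite{DRVW}. Newton's inequalities were applied to this distribution for a different purpose in \cite{DKM}.

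\begin{lem}\label{mix}
Let $\bm B$ have $p$ linearly independent columns, with $\bm B^\top\bm B\preceq C\bm I$. Fix a vector $\bm\xi$ and an integer $0\le g<p$. For each set $G$ of $g$ column indices, let $\bm\beta^G\in\R^p$ be $\bm B_G^\dagger\bm\xi$ padded with zeros, and put $\bm\psi^G=\bm B^\top(\bm\xi-\bm B\bm\beta^G)$. Then some probability distribution on these sets satisfies
\[
\|\E\bm\beta^G\|_1\ge\frac{gp}{C(p-g)}\,\|\E\bm\psi^G\|_\infty .
\]
\end{lem}

\begin{proof}
We may assume $g\ge1$. For a probability vector $\bm\omega\in\R^p$ with at least $g$ positive entries, define
\[
\Pr\nolimits_{\bm\omega}(G)\ \propto\ \det(\bm B_G^\top\bm B_G)\prod_{i\in G}\omega_i .
\]
For $0<\eta<1/p$, let $\Delta_\eta$ be the set of probability vectors whose entries are all at least $\eta$. Apply Kakutani's fixed point theorem to
\[
\bm\omega\mapsto\arg\max_{\bm\omega'\in\Delta_\eta}\sum_l\omega_l'\,|\E_{\bm\omega}\psi_l^G| .
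\]
It gives $\bm\omega^\eta\in\Delta_\eta$ such that every $l$ with $\omega^\eta_l>\eta$ maximizes $|\E_{\bm\omega^\eta}\psi_l^G|$. Let $\eta\to0$ along a sequence for which both the weights and the distributions converge. Denote the limiting weights by $\bm\omega$ and the limiting expectation by $\E$. Put $V=\mathrm{supp}(\bm\omega)$, $q=|V|$ and $M=\|\E\bm\psi^G\|_\infty$. Then
\begin{equation}\label{level}
|\E\psi_l^G|=M\qquad(l\in V).
\end{equation}

Suppose first that $q\le g$, and fix $l\in V$. A set $G$ that omits $l$ contains some $i\notin V$. Comparing it with $(G\setminus\{i\})\cup\{l\}$ shows that its probability is $O(\omega_i^\eta/\omega_l^\eta)$, which tends to zero. In the limit, $l\in G$ and hence $\psi_l^G=0$ almost surely. Thus $M=0$, and the lemma holds.

Now let $q>g$. The limiting distribution is $\Pr_{\bm\omega}$, which is carried by subsets of $V$. Put $\bm\Omega=\mathrm{diag}(\bm\omega_V)$ and $\bm L=\bm\Omega^{1/2}\bm B_V^\top\bm B_V\bm\Omega^{1/2}$. Let $\bm\lambda$ list the eigenvalues of $\bm L$, let $\bm\lambda_{-i}$ omit the $i$th one, and let $e_t$ be the $t$th elementary symmetric polynomial. Let $\bm F$ be the expectation of $(\bm L_{GG})^{-1}$ padded with zeros. Differentiate the identity $\sum_G\det\bm L_{GG}=e_g(\bm\lambda)$ with respect to $\bm L$. This shows that $\bm F$ has the eigenvectors of $\bm L$, with eigenvalues $e_{g-1}(\bm\lambda_{-i})/e_g(\bm\lambda)$. Therefore $\bm\Phi=\bm F^{-1}-\bm L$ has the eigenvalues
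\[
0<\frac{e_g(\bm\lambda_{-i})}{e_{g-1}(\bm\lambda_{-i})}\le\frac{q-g}{g(q-1)}\,(\mathrm{tr}\,\bm L-\lambda_i).
\]
The upper bound follows from Newton's inequalities, by which the ratios of consecutive symmetric means of $q-1$ positive numbers are nonincreasing.

By \eqref{level}, $\bm\Omega^{1/2}\E\bm\psi_V^G=M\bm u$ for a unit vector $\bm u$ with entries $\pm\sqrt{\omega_l}$. Since $\bm L\preceq C\bm\Omega$,
\[
\bm u^\top\bm\Phi\bm u\le\frac{q-g}{g(q-1)}\,\mathrm{tr}\big((\bm I-\bm u\bm u^\top)\bm L\big)
\le\frac{C(q-g)}{g(q-1)}\Big(1-\sum_l\omega_l^2\Big)\le\frac{C(q-g)}{gq}\le\frac{C(p-g)}{gp}.
\]
With $\bm\zeta=\bm\Omega^{1/2}\bm B_V^\top\bm\xi$, we have $\E\bm\beta_V^G=\bm\Omega^{1/2}\bm F\bm\zeta$ and $M\bm u=(\bm I-\bm L\bm F)\bm\zeta=\bm\Phi\bm F\bm\zeta$. Consequently
\[
\|\E\bm\beta^G\|_1\ge\bm u^\top\bm F\bm\zeta=M\,\bm u^\top\bm\Phi^{-1}\bm u\ge\frac{M}{\bm u^\top\bm\Phi\bm u}.\qedhere
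\]
\end{proof}

\section{Optimal recovery conditions in the noiseless case}\label{s3}

\subsection{Conditions on the prior support alone}

The relevant measure of the size of a recovery problem is
\[
N_{\bm w}=|T\cup T_0|+\sum_{i\in T}w_i .
\]
For $\OMP_{T_0}$ it equals $2k-g+b$.

\begin{thm}\label{suff}
Let $\A$ have property $\cR(\ell)$. If $\rho_\ell(N_{\bm w}-\ell)<\ell$, and in particular if $N_{\bm w}\le2\ell$, then $\OMP_{\bm w}$ succeeds on $T$.
\end{thm}

\begin{proof}
Let $T\subseteq U\subseteq T\cup T_0$. Put $\kappa_i=w_i$ on $T$ and $\kappa_i=0$ on $U\setminus T$. If $|U|\le\ell$, the number $D$ of Lemma \ref{exchange} is $\ell\ge\|\bm\kappa\|_1$. Otherwise the hypothesis gives $D>\rho_\ell\|\bm\kappa\|_1$. In both cases $\A_U$ has full column rank. For $j\notin U$, apply the lemma to $\bm h=\A_U^\dagger\bm a_j$. Since $\A_Q^\dagger\A_U\bm h=\A_Q^\dagger\bm a_j$, we obtain $\sum_i\kappa_i|h_i|<1$.

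Consider an iteration with $\Lambda\subseteq T\cup T_0$ and largest score $M>0$, and take $U=T\cup\Lambda$. The residual lies in the range of $\A_U$, and $|c_i|\le M\kappa_i$ on $U$. Every $j\notin T\cup T_0$ therefore has score $|\langle\bm h,\bm c_U\rangle|<M$, and is not selected.
\end{proof}

\textbf{Remark 1.} Take $\ell=k$ and a common weight $w$ on $T_0$. Then $N_{\bm w}\le2\ell$ becomes $b\le(1-w)g$. For instance, Mo's condition guarantees the success of $\OMP_{T_0}$ for all $b\le g$. With unit columns, $\ell=1$ and $w=0$, we have $\rho_1=\mu$ and recover the coherence condition of \cite{HSIG}.

The next theorem shows that $2\ell$ is the exact limit for every choice of weights.

\begin{thm}\label{fail}
Let $\ell\ge1$, and prescribe $T\not\subseteq T_0$ and weights on $T_0$ with $N_{\bm w}>2\ell$. There are a matrix $\A$ with property $\cR(\ell)$ and a signal $\bm x$ with support $T$ such that the following holds. Every run of $\OMP_{\bm w}$ with $\bm y=\A\bm x$ and $\tau=0$ ends with zero residual without selecting any index of $T\setminus T_0$.
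\end{thm}

\begin{proof}
Fix $i_0\in S$, a number $0<\eta<N_{\bm w}-2\ell$, and a large $L\ge k$. Assign the mass $h_{i_0}=L$ to $i_0$, and the mass $h_i=1$ to the other indices of $T\cup T_0$. Add a nonempty set $O$ of further indices, with masses in $(0,1]$, so that the total mass is $H=2(L+\ell-1)+\eta$. Write $h(Q)$ for the mass of $Q$. Choose $\A$ with
\[
\A^\top\A=\mathrm{diag}(1/h_i)-\bm J/H .
\]
By the Cauchy--Schwarz inequality this matrix is positive semidefinite, with kernel spanned by $\bm h$. For $j\notin Q$, the normal equations give $\A_Q^\dagger\bm a_j=-\bm h_Q/(H-h(Q))$. Every set of size $\ell$ has mass less than $H/2$, so $\A$ has property $\cR(\ell)$.

Let $\xi_i=1+w_i$ on $T$ and $\xi_i=0$ elsewhere, and put $x_i=h_i\xi_i$. The largest value of $\xi_i$ is $2$, and it is attained exactly on $S$. For $\Lambda$ disjoint from $S$, let
\[
\bar\xi=\sum_{i\notin\Lambda}h_i\xi_i\Big/\sum_{i\notin\Lambda}h_i .
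\]
The residual is $\A\bm z$, where $z_i=h_i\bar\xi$ on $\Lambda$ and $z_i=x_i$ elsewhere. Hence $c_i=\xi_i-\bar\xi$ for $i\notin\Lambda$.

While $\Lambda\subseteq T_0$, we have $\bar\xi\to1$ as $L\to\infty$. The scores in $T\cup O$ tend to $1$, and those in $T_0\setminus T$ tend to $1/w_i>1$. For large $L$, the algorithm therefore begins by selecting all remaining indices of $T_0\setminus T$. At that point
\[
\sum_{i\notin\Lambda}h_i(\xi_i-1)=\sum_{i\in T}h_iw_i-h(O)=N_{\bm w}-2\ell-\eta>0,
\]
so $\bar\xi>1$.

Suppose now that $T_0\setminus T\subseteq\Lambda$, that $\Lambda\cap S=\emptyset$, and that $1<\bar\xi<2$. An unselected index with $\xi_i\ge\bar\xi$ has score $1-(\bar\xi-1)/w_i\le2-\bar\xi$. We claim that some score is larger. If an index of $O$ is unselected, its score is $\bar\xi>2-\bar\xi$. Otherwise, in the identity $\sum_{i\notin\Lambda}h_ic_i=0$, the term $L(2-\bar\xi)$ is balanced by fewer than $k$ terms of mass one. One of them has $|c_i|>2-\bar\xi$, which proves the claim.

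The next selected index thus has $\xi_i<\bar\xi$. It is not in $S$, and its selection increases $\bar\xi$. This continues until $\bar\xi=2$. Then $\Lambda=S^c$ and the residual vanishes.
\end{proof}

\textbf{Remark 2.} The limit $b\le(1-w)g$ also appears for columns of equal norm. Let $\ell=k$ and $(1-w)g<b<k$. Take $L=1$ and a small $\eta$, and delete all columns of $O$ except one column $j$ of mass one. The formula for $c_i$ still holds if the deleted indices are counted in $\bar\xi$. For $w>0$ we start with $\bar\xi=(2k-(1-w)g)/(2k+\eta)>(1+w)/2$. This inequality gives the wrong prior indices the largest score, and it persists as they are selected. Afterwards $\bar\xi>1$, and $j$ is selected before any index of $S$. For $w=0$ this is essentially the equiangular example of \cite{HSIG}.

\subsection{The RIC bound when most of the prior is wrong}

For $b\ge1$, the left side of \eqref{star} increases on $[0,1]$ and the right side does not. The unique root in $(0,1)$ is
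\[
\delta_*=\frac{1+R}{s+1+R},\qquad R=\sqrt{1+s\big(1+pg^2/b^2\big)} .
\]
It equals the bound in \eqref{gc} when $g=0$, and exceeds it when $g>0$.

\begin{thm}\label{ric}
Let $b\ge1$. If $\A$ has property $\cR(k)$ and $\delta_{k+b+1}\le\delta_*$, then $\OMP_{T_0}$ succeeds on $T$.
\end{thm}

\begin{proof}
Put $U=T\cup T_0$ and $\delta=\delta_{k+b+1}<1$. Suppose that the algorithm fails. By Lemma \ref{erc}, there is $j\notin U$ with $\gamma:=\|(\A_U^\dagger\bm a_j)_S\|_1\ge1$. Take $\bm d=\A_U\bm z$ as in \eqref{dual}. We bound $\bm z_{T_0}$ from above by the RIC, and from below by $\cR(k)$.

Let $W=U\cup\{j\}$ and $\bm K=(1-\delta^2)(\A_W^\top\A_W)^{-1}$. The spectrum of $\bm K$ lies in $[1-\delta,1+\delta]$. In the blocks $S,T_0,\{j\}$, the vector $\bm c=\A_W^\top\bm d$ equals $(\bm\sigma,\bm0,\gamma)$, and $\bm K\bm c=(1-\delta^2)(\bm z_S,\bm z_{T_0},0)$. The inequality $\|\bm K\bm c-\bm c\|_2^2\le\delta^2\|\bm c\|_2^2$ gives
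\[
(1-\delta^2)^2\|\bm z_{T_0}\|_2^2+\gamma^2\le\delta^2(s+\gamma^2).
\]
Since $\gamma\ge1$, it follows that
\begin{equation}\label{upper}
1+(1-\delta^2)^2\|\bm z_{T_0}\|_2^2\le(s+1)\delta^2 .
\end{equation}

Next use Lemma \ref{mix} with $\bm B=\bm P_S^\perp\A_{T_0}$, $\bm\xi=\bm P_S^\perp\bm a_j$ and $C=1+\delta$. For $G\subseteq T_0$ of size $g$, the set $Q=S\cup G$ has size $k$. Moreover $\|\bm\beta^G\|_1=\|(\A_Q^\dagger\bm a_j)_G\|_1$ and $\bm\psi^G=\A_{T_0}^\top\bm P_Q^\perp\bm a_j$. By $\cR(k)$,
\begin{align*}
1\le\gamma&=\langle\bm d,\bm P_Q\bm a_j\rangle+\langle\bm d,\bm P_Q^\perp\bm a_j\rangle
=\langle\bm\sigma,(\A_Q^\dagger\bm a_j)_S\rangle+\langle\bm z_{T_0},\bm\psi^G\rangle\\
&<1-\|\bm\beta^G\|_1+\langle\bm z_{T_0},\bm\psi^G\rangle .
\end{align*}
Averaging over the distribution of Lemma \ref{mix} yields
\[
\frac{gp}{(1+\delta)b}\,\|\E\bm\psi^G\|_\infty\le\E\|\bm\beta^G\|_1<\|\bm z_{T_0}\|_1\,\|\E\bm\psi^G\|_\infty .
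\]
Thus $\E\bm\psi^G\ne\bm0$, and $\|\bm z_{T_0}\|_2^2\ge\|\bm z_{T_0}\|_1^2/p>pg^2/((1+\delta)^2b^2)$. With \eqref{upper}, this gives $(s+1)\delta^2>1+(1-\delta)^2pg^2/b^2$. Hence $\delta>\delta_*$, a contradiction.
\end{proof}

\begin{thm}\label{sharp}
Let $b>g$ and $\delta_*<1/2$, and assume that
\begin{equation}\label{range}
\delta_*>\frac g{g+b}\qquad\text{or}\qquad\delta_*<\frac{b-g}{2b-g}.
\end{equation}
For every $\eta>0$ there is a square matrix $\A$ of order $k+b+1$, with property $\cR(k)$ and $\delta_{k+b+1}<\delta_*+\eta$, for which $\OMP_{T_0}$ does not succeed on $T$.
\end{thm}

Condition \eqref{range} is automatic when $b>2g$. For fixed $b>g$, both assumptions on $\delta_*$ hold for large $k$, because $\delta_*\to0$.

\begin{proof}
Index the columns by the blocks $S,T_0,\{j\}$, and put $U=S\cup T_0$. Take $\theta$ slightly larger than $g/b$. Define $\delta\in(0,1)$ and $\alpha=\delta/(1-\delta)$ by either of the equivalent equations
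\begin{equation}\label{alpha}
(s+1)\delta^2=1+(1-\delta)^2p\theta^2,\qquad s\alpha^2=1+2\alpha+p\theta^2 .
\end{equation}
If $\theta$ is close enough to $g/b$, then $\delta<\delta_*+\eta$, $\theta<1$ and $\alpha<1$. By \eqref{range}, we may also assume that $\theta\le\alpha$ or $\alpha<\min\{\theta,1-\theta\}$. By Lemma \ref{erc}, it suffices to construct $\A$ with the required RIC, with property $\cR(k)$, and with $\|(\A_U^\dagger\bm a_j)_S\|_1=1$.

\emph{Case 1: $\theta\le\alpha$.} Let $\bm u=(\alpha\bm1,\theta\bm1,1)$ and $N=s\alpha(\alpha+1)+p\theta^2$, and take
\[
\A^\top\A=(1+\delta)(\bm I-\bm u\bm u^\top/N).
\]
From \eqref{alpha}, $\|\bm u\|_2^2=2\alpha(s\alpha-1)$ and $N=(2\alpha+1)(s\alpha-1)$. The eigenvalues of $\A^\top\A$ are therefore $1\pm\delta$. For $l\notin Q$,
\[
\A_Q^\dagger\bm a_l=-\frac{u_l\bm u_Q}{N-\|\bm u_Q\|_2^2}.
\]
This gives $\|(\A_U^\dagger\bm a_j)_S\|_1=1$. It also reduces $\cR(k)$ to the inequalities
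\[
f(Q,l):=\sum_{i\in Q}u_i(u_i+u_l)<N\qquad(|Q|=k,\ l\notin Q).
\]
If $j\notin Q$, then $f(Q,l)\le s\alpha(\alpha+1)+g\theta(\theta+1)<N$, because $b\theta>g$. If $Q=Q'\cup\{j\}$, we may assume that $Q'$ indexes the $k-1$ largest entries of $\bm u$ on $U\setminus\{l\}$. Their sum $\Sigma$ is at least $(s-1)\alpha$. As \eqref{alpha} gives $s\alpha>3$, we have $\Sigma\ge1+\alpha\ge1+u_l$. Hence
\[
f(Q'\cup\{l\},j)-f(Q,l)=(1-u_l)(\Sigma-1-u_l)\ge0,
\]
and again $f(Q,l)<N$.

\emph{Case 2: $\alpha<\min\{\theta,1-\theta\}$.} Now \eqref{alpha} gives $s>p+3$. For small $t\ge0$, put
\[
\bm K^0=\begin{pmatrix}\bm I&\frac{(1-\delta)\theta}{s}\bm J&\bm0\\[2pt]
\frac{(1-\delta)\theta}{s}\bm J&(1-\delta)\bm I+\frac\delta p\bm J&\bm0\\
\bm0&\bm0&0\end{pmatrix},\qquad
\bm f=\begin{pmatrix}\bm1/s\\ t\bm1\\1\end{pmatrix},\qquad
\bm K=\bm K^0+(1-\delta^2)\bm f\bm f^\top .
\]
We take $\A^\top\A=(1-\delta^2)\bm K^{-1}$, after checking the spectrum of $\bm K$ at $t=0$. Vectors with zero sum supported on $S$ have eigenvalue $1$, and those supported on $T_0$ have eigenvalue $1-\delta$. Let $\epsilon=(1-\delta^2)/s$ and $Y=(1-\delta)\theta\sqrt{p/s}$, so that $Y^2=\delta^2-\epsilon$. In the basis of normalized block indicators, $\bm K-\bm I$ acts by
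\[
\begin{pmatrix}\epsilon&Y&\epsilon\sqrt s\\ Y&0&0\\ \epsilon\sqrt s&0&-\delta^2\end{pmatrix}.
\]
Its characteristic polynomial is $(\lambda^2-\delta^2)(\lambda+Y^2)$. So $\A$ exists for small $t$, and its RIC tends to $\delta$ as $t\to0$.

Block inversion shows that $(\A_U^\top\A_U)^{-1}$ is proportional to $\bm K^0_{UU}$, and that $\A_U^\dagger\bm a_j=-\bm f_U$. In particular $\|(\A_U^\dagger\bm a_j)_S\|_1=1$. It remains to prove that $\|\A_Q^\dagger\bm a_l\|_1<1$ for $|Q|=k$, $l\notin Q$ and small $t>0$. Let $B$ be the complement of $Q\cup\{l\}$, which has $b$ elements.

Suppose first that $l=j$ and $B\subseteq T_0$. Then $-\A_Q^\dagger\bm a_j=\bm f_Q-\bm K^0_{QB}(\bm K^0_{BB})^{-1}\bm f_B$. Put $t'=(1-\delta)t/(1-\delta+b\delta/p)$. This vector has $s$ entries equal to $(1-b\theta t')/s$ and $g$ entries equal to $t'$. Its $\ell_1$ norm is $1-(b\theta-g)t'<1$.

For the other pairs $(Q,l)$ it suffices, by continuity, to take $t=0$. Define the row margins $m_l=K_{ll}-\sum_{i\ne l}|K_{li}|$. The inverse Gram matrix of $Q\cup\{l\}$ is proportional to the Schur complement of $\bm K$ obtained by eliminating $B$. We must therefore show that row $l$ has positive margin in that complement. Initially,
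\[
m_i>1-\frac{p+2}{s}>0\ \ (i\in S),\qquad m_i>(1-\delta)(1-\theta-\alpha)>0\ \ (i\in T_0),\qquad m_j=0 .
\]
By the triangle inequality, eliminating an index $i$ leaves row $l$ with margin at least $m_l+|K_{li}|m_i/K_{ii}$. So margins never decrease, which settles $l\ne j$. If $l=j$, then $B$ contains some $i\in S$. Eliminating it first makes the margin of row $j$ positive.
\end{proof}

\textbf{Remark 3.} The failure does not depend on a tie. Multiplying $\bm a_j$ by a number slightly above $1$ preserves $\cR(k)$ and the strict RIC bound. It also makes $j$ the only possible first selection for the signal in \eqref{dual}.

\section{Recovery of the remainder support in the noisy case}\label{s4}

Let $\|\bm v\|_2\le\varepsilon$ in \eqref{model}, and let $\A$ have property $\cR(\ell)$. We use two constants that involve only sets of size at most $\ell$:
\[
\tau_\ell=\varepsilon\max_{|Q|\le\ell,\ j\notin Q}\frac{\|\bm P_Q^\perp\bm a_j\|_2}{1-\|\A_Q^\dagger\bm a_j\|_1},\qquad
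\nu_\ell=\max_{1\le|Q|\le\ell}\|(\A_Q^\top\A_Q)^{-1}\|_{1\to1}.
\]
Noise bounds for standard OMP in terms of the exact recovery condition appear in \cite{CW}. We show that a prior with $N_{\bm w}\le2\ell$ requires no change in these constants.

\subsection{A sufficient condition}

\begin{thm}\label{noise}
Let $\A$ have property $\cR(\ell)$, let $\bm x$ be supported in $T$, and suppose that $N_{\bm w}\le2\ell$ and $\tau\ge\tau_\ell$. Then $\OMP_{\bm w}$ selects only indices of $T\cup T_0$, and
\[
\|\bm x-\hat{\bm x}\|_\infty\le\nu_\ell\tau+\sqrt{\nu_\ell}\,\varepsilon .
\]
If $\min_{i\in T\setminus T_0}|x_i|$ exceeds this bound, the selected indices outside $T_0$ are exactly $T\setminus T_0$.
\end{thm}

\begin{proof}
Suppose $\Lambda\subseteq T\cup T_0$, and define $U=T\cup\Lambda$ and $\bm\kappa$ as in the proof of Theorem \ref{suff}. Our assumptions give $1\le\|\bm\kappa\|_1\le D$. The residual is $\bm r=\A_U(\bm x-\hat{\bm x})_U+\bm v$, where $\hat{\bm x}$ is the current estimate.

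Suppose that the largest score is $M>\tau$, and let $j\notin T\cup T_0$. Apply Lemma \ref{exchange} to $\bm h=\A_U^\dagger\bm a_j$, and put $\rho=\|\A_Q^\dagger\bm a_j\|_1<1$ for the resulting $Q\subseteq U$. Then
\[
|c_j|\le|\langle\bm h,\bm c_U\rangle|+\varepsilon\|\bm P_U^\perp\bm a_j\|_2\le M\rho+\varepsilon\|\bm P_Q^\perp\bm a_j\|_2\le M\rho+\tau(1-\rho)<M .
\]
So $j$ is not selected.

At termination, $|c_l|\le\tau\kappa_l$ on $U$. Fix $i\in U$, and now let $\bm h$ be the $i$th column of $(\A_U^\top\A_U)^{-1}$. For each $Q\subseteq U$, the vector $\A_Q^\dagger\A_U\bm h$ is zero or a column of $(\A_Q^\top\A_Q)^{-1}$. Lemma \ref{exchange} gives $\sum_l\kappa_l|h_l|\le\nu_\ell$. With the $i$th unit vector in place of $\bm\kappa$, it gives $\|\A_U\bm h\|_2^2=h_i\le\nu_\ell$. The error bound follows from $x_i-\hat x_i=\langle\bm h,\bm c_U\rangle-\langle\A_U\bm h,\bm v\rangle$. The last assertion holds because $\hat{\bm x}$ vanishes outside $\Lambda$.
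\end{proof}

\subsection{A necessary condition}

The threshold $\tau_\ell$ is already needed when there is no prior.

\begin{thm}
Let $\A$ have property $\cR(\ell)$, and let $0\le\tau<\tau_\ell$. There are a signal with at most $\ell$ nonzero entries and a noise vector of norm $\varepsilon$ for which the first selection of standard OMP is wrong.
\end{thm}

\begin{proof}
Let $Q$ and $j$ attain $\tau_\ell$, and let $\bm\sigma$ be a sign vector of $\A_Q^\dagger\bm a_j$. Take $\bm x$ supported in $Q$ with $\A_Q^\top\A\bm x=\tau\bm\sigma$, and $\bm v=\varepsilon\bm P_Q^\perp\bm a_j/\|\bm P_Q^\perp\bm a_j\|_2$. The scores on $Q$ equal $\tau$. The score of $j$ is $\tau\|\A_Q^\dagger\bm a_j\|_1+\varepsilon\|\bm P_Q^\perp\bm a_j\|_2>\tau$.
\end{proof}

\section{Discussion}\label{s5}

So far we have compared a prior with the absence of a prior. Any two types of prior can be compared in the same way. Say that $\A$ has property $\cR(k,g,b)$ if $n>k+b$ and $\OMP_{T_0}$ succeeds on $T$ for all $T$ and $T_0$ with these parameters.

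\begin{thm}
Let $0\le g<k$, $0\le g'<k'$ and $b,b'\ge0$. Property $\cR(k,g,b)$ implies $\cR(k',g',b')$ for all matrices with more than $k'+b'$ columns if and only if
\[
g'+b'\ge g+b\qquad\text{and}\qquad2k'-g'+b'\le2k-g+b .
\]
\end{thm}

\begin{proof}
With $s'=k'-g'$ and $p'=g'+b'$, the conditions read $p'\ge p$ and $2s'+p'\le2s+p$.

Suppose that both hold. Given a prior $T_0'$ of size $p'$ and a disjoint set $S'$ of size $s'$, fix $P\subseteq T_0'$ of size $p$. Put $\tilde{\A}=\bm P_P^\perp\A_{P^c}$. For $U\supseteq P$, the matrix $\A_U$ has full column rank exactly when $\tilde{\A}_{U\setminus P}$ does. In that case $(\A_U^\dagger\bm a_j)_{U\setminus P}=\tilde{\A}_{U\setminus P}^\dagger\tilde{\bm a}_j$. By Lemma \ref{erc}, $\tilde{\A}$ has property $\cR(s)$. Apply Theorem \ref{suff} to $\tilde{\A}$ with support $S'$ and zero weights on $T_0'\setminus P$. Here $N_{\bm w}=2s'+p'-p\le2s$, and Lemma \ref{erc} transfers the conclusion back to $\A$.

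Suppose next that $2s'+p'>q:=2s+p$. Take $q+1$ unit vectors with pairwise inner products $-1/q$, and add enough orthonormal columns orthogonal to them. Theorem \ref{suff} with $\ell=1$ gives $\cR(k,g,b)$. Choose a set $U$ of size $s'+p'$ that contains exactly $u=\min\{s'+p',q\}$ of the first $q+1$ vectors. Any other one of these has the coefficient $-1/(q+1-u)$ on each of them. Since $\min\{s',u\}\ge q+1-u$, property $\cR(k',g',b')$ fails.

Finally suppose that $p'<p$. Let $\alpha=(s+1)/(s+2)$ and $0<\gamma^2<s'\alpha(1-\alpha)$. With orthonormal vectors $\bm e_i$, take $\bm a_0=\bm e_0$ and sufficiently many columns $\bm a_i=\alpha\bm e_0+\gamma\bm e_i$. Add exactly $p-1$ orthonormal columns orthogonal to all of these. A set $U$ of size $s+p$ contains $u\ge s+1$ of the vectors $\bm a_i$, $i\ge0$. If it contains $\bm a_0$, every other column projects to $\alpha\bm a_0$ or to zero. Otherwise all coefficients are at most $\alpha/(\gamma^2+u\alpha^2)<1/s$ in modulus. So $\cR(k,g,b)$ holds. Now choose $T_0'$ among the $p-1$ added columns, and $S'$ among the $\bm a_i$ with $i\ge1$. The coefficients of $\bm a_0$ on $S'$ sum to $s'\alpha/(\gamma^2+s'\alpha^2)>1$, so $\cR(k',g',b')$ fails.
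\end{proof}

When $s'\ge3$, the last example allows $\gamma^2=1-\alpha^2$, which gives unit columns. In particular, for every $k$ there is a matrix with unit columns on which standard OMP makes a wrong selection for a $3$-sparse signal, while any prior consisting of one wrong index ensures success on every support of size $k$.

We have not determined the sharp RIC bound for $b>g$ when $\delta_*\ge1/2$ or when \eqref{range} fails. Theorem \ref{ric} remains a sufficient condition in those cases.

\end{document}
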